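# Sample Complexity of Policy Gradient for Generic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Fisher information is non-degenerate, perturbing the rewards removes all degenerate stationary points of the policy objective. One might therefore expect worst-case bounds for policy gradient to describe only exceptional environments. We show that they can describe nearly all environments. We construct a single smooth, Fisher-non-degenerate policy class with 13 parameters for which, for more than 99% of all reward vectors and at every accuracy $\epsilon$, REINFORCE with a constant step size needs $\widetilde\Omega(\epsilon^{-4})$ trajectories. With small Robbins–Monro step sizes, its policies fail to converge with high probability. We also lower the $\widetilde{\mathcal O}(\epsilon^{-9/2})$ bound of Yang, Zheng and Pan for second-order stationary points to $\widetilde{\mathcal O}(\epsilon^{-4})$, for a random iterate and without their strict-saddle assumption. The exponent is therefore exactly 4, even for one fixed generic environment. In our construction, gradient ascent itself reads off the binary digits of the rewards, and the policy class uses those digits to cancel their effect.

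## 1 Introduction

REINFORCE (Williams, 1992) is stochastic gradient ascent on the expected return $J(\theta)$ of a parameterized policy. Since $J$ is not concave, its cost is measured by the number of trajectories needed to reach an approximate stationary point. Yang, Zheng and Pan (2020) give the bound $\widetilde{\mathcal O}(\epsilon^{-9/2})$ for an $(\epsilon,\sqrt{\chi\epsilon})$-second-order stationary point (SOSP). They assume a strict-saddle property and a Fisher matrix that is uniformly positive definite on all of $\mathbb R^p$.

The Fisher condition appears to work against lower bounds. Hard instances for gradient methods are long, nearly flat slopes. Under the Fisher condition every movement of $\theta$ changes the policy, so a perturbation of the rewards puts ripples on such a slope. The ripples have strongly concave maxima, near which $\widetilde{\mathcal O}(\epsilon^{-2})$ samples suffice. This raises the following question.

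**Question 1.** *Fix a Fisher-non-degenerate policy class, draw the rewards at random, and then let $\epsilon\to0$. Does policy gradient beat its worst-case rate?*

### 1.1 Our Work

In general it does not. Theorem 1 gives one policy class for which, for more than 99% of reward vectors, the gradient norm after $k$ trajectories is $\widetilde\Omega(k^{-1/4})$. The MDP has a single state, so the reward vector is the entire environment. Every stationary point is non-degenerate, and yet with small Robbins–Monro step sizes the policies keep moving forever.

Earlier $\epsilon^{-4}$ lower bounds select a new instance for each $\epsilon$. Here nothing depends on $\epsilon$, and the adversary does not choose the environment.

Theorem 2 is a matching upper bound for every Fisher-non-degenerate class. Together, the theorems show that for constant-step REINFORCE the exponent $9/2$ can be improved to $4$ and no further.

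### 1.2 Paper Organization

Section 2 fixes the model. Section 3 defines SOSPs and gives a simple but fragile hard instance. Section 4 states the theorems and derives them from four propositions, which are proved in the appendix. Section 5 discusses earlier work and open problems.

### 1.3 Notations

We write $\|\cdot\|$ for Euclidean and operator norms. A function is in $C_b^\infty$ if it is smooth and it and each of its derivatives are bounded. Constants $c,C>0$ may change from line to line and never depend on $\epsilon$, $\delta$, the iteration number or the step sizes. The symbols $\widetilde{\mathcal O},\widetilde\Omega$ hide logarithms.

Throughout, $b$ is a fixed smooth step function. It is $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$ and $1$ on $[1,\infty)$, with $b(1/2)=1/2$.

## 2 Policy Gradient Methods and Some Standard Assumptions

### 2.1 Reinforcement Learning

Consider a finite MDP with rewards in $[R_{\min},R_{\max}]$, where $R_{\min}>0$, discount $\gamma\in(0,1)$ and finite horizon $h$. A trajectory $\tau$ has return $R(\tau)=\sum_{t<h}\gamma^tR(s_t,a_t)$. The objective is $J(\theta)=\mathbb E_{\tau\sim\pi_\theta}R(\tau)$, for $\theta\in\mathbb R^p$.

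### 2.2 Policy Gradient Methods

REINFORCE draws $\tau_k\sim\pi_{\theta_k}$ and sets

$$\theta_{k+1}=\theta_k+\alpha_kR(\tau_k)\sum_{t<h}\nabla\log\pi_{\theta_k}(a_t|s_t)=\theta_k+\alpha_k\big(\nabla J(\theta_k)+\xi_k\big).\tag{1}$$

The step size $\alpha_k\ge0$ is measurable with respect to the history $\mathcal F_k$ before $\tau_k$, and $\mathbb E[\xi_k|\mathcal F_k]=0$.

### 2.3 Fisher Information Matrix

As in Yang et al. (2020), we require some $\omega>0$ such that, for all $\theta\in\mathbb R^p$,

$$F(\theta)=\mathbb E\sum_{t<h}\gamma^t\,\nabla\log\pi_\theta(a_t|s_t)\nabla\log\pi_\theta(a_t|s_t)^\top\succeq\omega I.\tag{2}$$

### 2.4 Standard Assumptions

**Assumption 1.** The first and second derivatives of $\log\pi_\theta(a|s)$ in $\theta$ are uniformly bounded.

**Assumption 2.** The Hessian $\nabla^2J$ is $\chi$-Lipschitz, with $\chi>0$.

Assumption 1 gives constants $\ell,\sigma$ with $\|\nabla^2J\|\le\ell$ and $\|\xi_k\|\le\sigma$. By Lemma 1, condition (2) gives, for every unit vector $e$,

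$$\mathbb E[\langle\xi_k,e\rangle^2|\mathcal F_k]\ge\iota^2:=R_{\min}^2\omega.\tag{3}$$

## 3 Second-Order Stationary Point

**Definition 1.** A point $\theta$ is an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP if $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_{\max}(\nabla^2J(\theta))\le\sqrt{\chi\epsilon}$.

The strict-saddle condition of Yang et al. (their Assumption 3) asks that such points lie in a ball around a local maximum on which $J$ is strongly concave.

Our examples use the following recipe. Take features $\Phi_0,\dots,\Phi_{n-1}\in C_b^\infty(\mathbb R^p)$ with $|\Phi_i|\le M/2$ and $\sum_i\nabla\Phi_i\nabla\Phi_i^\top\succeq cI$. Use one state, $2n$ actions $(i,\pm)$, and the policy

$$\pi_\theta(i,\pm)=\frac{1\pm\Phi_i(\theta)/M}{2n}.\tag{4}$$

All probabilities are at least $1/(4n)$, so Assumptions 1–2 hold. Condition (2) holds because $F\succeq\sum_a\nabla\pi_\theta(a)\nabla\pi_\theta(a)^\top$. Writing $\Delta_i=R(i,+)-R(i,-)$, we have

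$$J(\theta)=\text{const}+\kappa_0\sum_i\Delta_i\Phi_i(\theta),\qquad\kappa_0=\frac1{2nM}\sum_{t<h}\gamma^t.\tag{5}$$

**Example 1 (a fragile hard instance).** Let $\theta=(z,w)$, $\theta_0=0$ and $M=4$. Use the five features

$$\sin G(z)+\sin w,\quad\cos z,\quad\sin z,\quad\cos w,\quad\sin w.$$

Here $G(0)=0$ and $G'(z)=\epsilon'+(1-\epsilon')\,b(|z|-1/(4\epsilon'))$, with $\epsilon'=4\epsilon/\kappa_0$ small. Let $\Delta_0=1$ and let the other $\Delta_i$ vanish.

Where $|z|\le1/(4\epsilon')+1$, we have $|G|\le5/4$ and hence $\partial_zJ>\epsilon$. Elsewhere $J$ is a constant plus two sine waves. So the strict-saddle condition holds with constants independent of $\epsilon$.

Take a constant step $\alpha\le c$. If $\alpha\ge C\epsilon^2$, Proposition 3 below gives $\|\nabla J(\theta_K)\|>\epsilon$ with constant probability. If $\alpha<C\epsilon^2$ and $K\le c'\epsilon^{-4}$, the accumulated drift of $z$ on the ramp $|z|\le1/(4\epsilon')$ is at most $4c'C/\epsilon$. Its accumulated noise has variance at most $c'C^2\sigma^2$. For small $c'$, Doob's inequality keeps $z$ on the ramp with probability at least $1/2$.

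Thus $\Omega(\epsilon^{-4})$ steps are needed under all the hypotheses of Yang et al. However, the instance depends on $\epsilon$, and it relies on ties between rewards. Once $|\Delta_1|\gg\epsilon$, the term $\Delta_1\cos z$ creates a local maximum next to the starting point.

## 4 Main Result and Technique Overview

The main theorem removes both weaknesses of Example 1.

**Theorem 1.** *Fix $h$ and $\gamma$, and consider MDPs with one state, 78 actions and reward vector $R\in[1,2]^{78}$. There exist*

- *a smooth policy class on $\mathbb R^{13}$ that satisfies (2) and Assumptions 1–2 uniformly in $R$,*
- *constants $c_0,\bar\alpha>0$, and*
- *a set $\mathcal R\subset[1,2]^{78}$ of volume greater than $0.99$, which differs from an open set by a null set,*

*with the following properties. For each $R\in\mathcal R$, every stationary point of $J$ has a nonsingular Hessian. Moreover, there is $c_R>0$ such that, with*

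$$\epsilon_k=\frac{c_R}{(k+2)^{1/4}\log^4(k+2)},$$

*iteration (1) with $\theta_0=0$ and $\alpha_k\le\bar\alpha$ satisfies:*

**(a)** *If $\delta\in(0,1)$ and the step sizes, which may depend on the history, obey $\sum_k\alpha_k^2\le c_0\delta$, then*
$$\mathbb P\big(\|\nabla J(\theta_k)\|>\epsilon_k\text{ for all }k\big)\ge1-\delta.$$
*If also $\sum_k\alpha_k=\infty$, then with probability at least $1-\delta$ the policies $\pi_{\theta_k}$ do not converge.*

**(b)** *For every constant step size and every $k$, $\ \mathbb P(\|\nabla J(\theta_k)\|>\epsilon_k)\ge c_0$.*

**(c)** *For every deterministic step-size sequence, $\ \limsup_k\mathbb P(\|\nabla J(\theta_k)\|>\epsilon_k)>0$.*

**Theorem 2.** *For any MDP and policy class satisfying (2) and Assumptions 1–2, there is a constant $C$ such that the following holds for all $\theta_0$, $K\ge2$ and $\epsilon\in(0,1)$. With $\alpha_k\equiv K^{-1/2}$,*

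$$\frac1K\sum_{k<K}\mathbb P\big(\theta_k\text{ is not an }(\epsilon,\sqrt{\chi\epsilon})\text{-SOSP}\big)\le\frac{C\log^4K}{\epsilon^2\sqrt K}.$$

**Remark 1.** By Theorem 2, a uniformly chosen iterate is an SOSP with any fixed confidence after $\widetilde{\mathcal O}(\epsilon^{-4})$ trajectories. By Theorem 1(b), both that iterate and the last one need $\widetilde\Omega(\epsilon^{-4})$ trajectories for confidence above $1-c_0$. This remains so when the step size is tuned with knowledge of $R$ and $\epsilon$.

**Remark 2.** Part (a) uses only that the estimator is unbiased and bounded. It therefore covers baselines, exact $Q$-functions or advantages, mini-batches and bounded injected noise. For exact gradients, Proposition 2 gives $\|\nabla J(\theta_k)\|=\widetilde\Omega(k^{-1/2})$, which is again the worst-case rate.

### 4.1 Technique Overview

By (5), we may design one function $f$, but we must accept an unknown additional term $\langle\eta,\phi\rangle$. Here $\phi$ is the immersion demanded by the Fisher condition, and $\eta$ is determined by the rewards.

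An immersion need not be injective. So $\theta$ can store unlimited information that $\phi$ does not reveal. We use this freedom to build an infinite binary tree of channels in $\mathbb R^6$. Only two coordinates of $\phi$ vary along the channels, so only $\eta_1$ and $\eta_2$ create ripples. Stage $j$ of the tree has three parts.

1. **Fork.** The channel widens and meets an obstacle with a flat front. Along that front, the only force is the uncancelled part of $\eta_1$ or $\eta_2$. Its sign decides on which side the iterate passes.
2. **Separation.** The two sides move apart. The position of the iterate now records one more binary digit, and $f$ subtracts that digit's contribution.
3. **Corridor.** The remaining ripples have size $O(2^{-j/2})$, so a slope of that order overcomes them. The corridor has length about $2^{j/2}/j^2$, which keeps the total rise finite.

There are $2^j$ channels at distance about $2^{j/2}/j^2$ from the origin. Four transverse dimensions leave room for all of them.

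#### 4.1.1 Key Steps

The first proposition describes the landscape. We write $z$ for the first coordinate of $\vartheta\in\mathbb R^6$.

**Proposition 1.** *There are $\beta\in(0,1/2]$, $\varrho>0$, and $C_b^\infty$ maps $f:\mathbb R^6\to\mathbb R$ and $\phi:\mathbb R^6\to\mathbb R^{18}$, with $\sum_i\nabla\phi_i\nabla\phi_i^\top\succeq cI$ and $\phi_7=0$ near the origin, such that the following holds for almost every $\eta\in[-\beta,\beta]^{18}$. For $W=f+\langle\eta,\phi\rangle$, there are a set $\Omega\ni0$, a constant $c_\eta>0$, and a function $\Psi$ with gradient and Hessian bounded independently of $\eta$, such that:*

- **(P1)** *On $\Omega$, $\Psi\ge-1/8$ and $\langle\nabla\Psi,\nabla W\rangle\le-\|\nabla W\|^2$. Also $\Psi(0)\le1/8$.*
- **(P2)** *If $\vartheta\in\Omega$, $\|\vartheta'-\vartheta\|\le\varrho$ and $\Psi(\vartheta')\le3/8$, then $\vartheta'\in\Omega$.*
- **(P3)** *On $\Omega$, $z\ge-1$ and $\|\nabla W\|\ge c_\eta/\big((z+3)\log^4(z+3)\big)$.*
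- **(P4)** *If a sequence in $\Omega$ starts at $0$, has steps of length at most $\varrho$ and has unbounded $z$, then $\phi$ does not converge along it.*

Small step sizes cannot leave $\Omega$.

**Proposition 2.** *Let $W$ be as above, let $\kappa$ lie in a fixed compact subset of $(0,\infty)$, and let*
$$\vartheta_{k+1}=\vartheta_k+\alpha_k(\kappa\nabla W(\vartheta_k)+\xi_k),\qquad\vartheta_0=0,$$
*where $\xi_k$ are martingale differences with $\|\xi_k\|\le\sigma$. Put $A_k=\sum_{i<k}\alpha_i$. If $\alpha_k\le\bar\alpha$ for a small enough constant $\bar\alpha$, then with probability at least $1-C\,\mathbb E\sum_k\alpha_k^2\|\xi_k\|^2$,*

$$\|\nabla W(\vartheta_k)\|\ge\frac{c\,c_\eta}{\sqrt{A_k+2}\,\log^4(A_k+2)}\quad\text{for all }k,$$

*and $\phi(\vartheta_k)$ does not converge if $A_k\to\infty$.*

Larger step sizes leave too much noise in the gradient.

**Proposition 3.** *Suppose a coordinate $w$ of $\theta$ satisfies $\partial_wJ=\lambda\sin(w-w_*)$, with $\lambda>0$ and $|\sin(w_0-w_*)|\ge1/2$. There are $c_1,C_1>0$, depending only on $\sigma$ and $\iota$, with the following property. For deterministic $\alpha_k\le\min\{1/(4\lambda),2\lambda/C_1\}$, define*

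$$S_0=1,\qquad S_{k+1}=(1-2\lambda\alpha_k)S_k+C_1\alpha_k^2.\tag{6}$$

*Then $S_k\in(0,1]$, and $\mathbb P(\|\nabla J(\theta_k)\|^2>c_1\lambda^2S_k)\ge c_1$ for every $k$. For a constant step $\alpha$, we have $S_k\ge C_1\alpha/(2\lambda)$.*

For the upper bound, we show that positive curvature soon produces large gradients.

**Proposition 4.** *Assume (2) and Assumptions 1–2. Let $\alpha_k\equiv\alpha$ and $\Lambda=\log(1/\alpha)\ge1$, and suppose $C\alpha\Lambda^4\le\epsilon^2\le1$ for a large enough constant $C$. If $\lambda_{\max}(\nabla^2J(\theta_0))\ge\sqrt{\chi\epsilon}$, then*

$$\frac1{n_0}\sum_{k<n_0}\mathbb E\|\nabla J(\theta_k)\|^2\ge\frac{c\,\epsilon^2}{\Lambda^4},\qquad n_0=\left\lceil\frac{4\Lambda}{\alpha\sqrt{\chi\epsilon}}\right\rceil.$$

#### 4.1.2 Proof of Theorem 1

**The policy class.** Write $\theta=(\vartheta^+,\vartheta^-,w)\in\mathbb R^6\times\mathbb R^6\times\mathbb R$. Apply (4) to the 39 features

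$$\Phi_0=f(\vartheta^+)-f(\vartheta^-)+\sin w,\qquad(\Phi_1,\dots,\Phi_{38})=\frac\beta{200}\big(\phi(\vartheta^+),\phi(\vartheta^-),\cos w,\sin w\big).$$

**The rewards.** The set $\{|\Delta_0|>1/200\}$ has volume $(199/200)^2>0.99$. On it, let $\vartheta$ be $\vartheta^+$ or $\vartheta^-$ according to the sign of $\Delta_0$.

By (5), the part of $J$ that involves $\vartheta$ is $\kappa W(\vartheta)$, with $\kappa=\kappa_0|\Delta_0|$. The entries of $\eta$ are the corresponding 18 numbers $\beta\Delta_i/(200|\Delta_0|)\in[-\beta,\beta]$. Given $\Delta_0$, the vector $\eta$ has a density, so Proposition 1 applies outside a null set of rewards. Removing this set and the null set of Lemma 2 defines $\mathcal R$. Note that $\|\nabla J\|\ge\kappa\|\nabla W\|$.

In $\partial_wJ$, the coefficient of $\cos w$ has absolute value at least $\kappa/2$, and that of $\sin w$ at most $\kappa/2$. So Proposition 3 applies with $c\le\lambda\le C$. Choose $\bar\alpha$ small enough for Propositions 2 and 3.

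**(a)** Take $c_0\le\min\{1/2,\,c_1,\,1/(C\sigma^2)\}$, with $C$ from Proposition 2. Then the failure probability there is at most $\delta$. Cauchy–Schwarz gives $A_k\le\sqrt k$, which yields the gradient bound. Since $\phi(\vartheta)$ is a linear function of $\pi_\theta$, the policies do not converge when $\phi(\vartheta_k)$ does not.

**(b)** If $k\alpha^2\le c_0/2$, apply (a) with $\delta=1/2$ to the schedule that is zero from step $k$ on. Otherwise $\alpha>\sqrt{c_0/(2k)}$, and Proposition 3 gives $\|\nabla J(\theta_k)\|\ge ck^{-1/4}$ with probability at least $c_1$. Decrease $c_R$ if necessary.

**(c)** Suppose first that $\sum\alpha_k^2<\infty$, and choose $k_0$ with $\sum_{k\ge k_0}\alpha_k^2\le c_0/2$. The action $(7,+)$ has zero score at $\theta=0$. With positive probability the first $k_0$ trajectories use only this action, and then $\theta_{k_0}=0$. Apply (a) from time $k_0$.

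Suppose instead that $\sum\alpha_k^2=\infty$. Summing (6) and using $S_n\le1$ gives

$$C_1\sum_{k<n}\alpha_k^2\le2\lambda\sum_{k<n}\alpha_kS_k.$$

By Cauchy–Schwarz, $\sum S_k^2=\infty$. Hence $S_k\ge1/(\sqrt k\log k)$ infinitely often, and Proposition 3 applies at those times. ∎

#### 4.1.3 Proof of Theorem 2

We may assume that the claimed bound is below $1$. For large $C$, this implies the step-size condition of Proposition 4, as well as $\alpha\ell\le1$ and $n_0\le K$. Smoothness gives

$$\mathbb EJ(\theta_{k+1})\ge\mathbb EJ(\theta_k)+\tfrac\alpha2\mathbb E\|\nabla J(\theta_k)\|^2-\tfrac12\ell\alpha^2\sigma^2.$$

Since $J$ is bounded, $\Sigma:=\sum_{k<2K}\mathbb E\|\nabla J(\theta_k)\|^2\le C\sqrt K$. By Markov's inequality,

$$\sum_{k<K}\mathbb P(\|\nabla J(\theta_k)\|>\epsilon)\le\Sigma/\epsilon^2.$$

Now apply Proposition 4 from each time $k<K$, conditionally on $\mathcal F_k$. Each index lies in at most $n_0$ of the resulting windows, so

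$$\sum_{k<K}\mathbb P\big(\lambda_{\max}(\nabla^2J(\theta_k))>\sqrt{\chi\epsilon}\big)\le C\Lambda^4\Sigma/\epsilon^2.$$

Add the two bounds and divide by $K$. ∎

## 5 Related Work and Future Work

### 5.1 First-Order Measurement

REINFORCE reaches a gradient of norm $\epsilon$ in $\widetilde{\mathcal O}(\epsilon^{-4})$ samples (Yuan et al., 2022). Drori and Shamir (2020) prove an $\Omega(\epsilon^{-4})$ bound for the iterates of SGD, and Example 1 is in that spirit. Arjevani et al. (2023) prove the same rate for all algorithms with a bounded-variance oracle. Paczolay et al. (2026) transfer it to a black-box model of policy optimization that hides states and actions. For exact gradients, tight bounds in fixed dimension have appeared recently (arXiv:2612.39689; arXiv:2612.42959).

The oracle bounds cover more algorithms than Theorem 1 does. All of these results, however, choose the objective adversarially for each accuracy.

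Single functions on which gradient descent is slow (Cartis et al., 2010) or fails to converge (Absil et al., 2005) are classical. Our corridors borrow the gradually flattening slope of the former. Neither example is designed to survive perturbation, and Cortild and Cartis (2026) show that random perturbation does improve the rates of several classical methods.

The closest idea we know is due to Michel and Scott (2024). They show that some executions of 3-FLIP for Max-Cut are slow under random weights, because early moves can cancel those weights to high precision. Their precision is limited by the size of the graph, and the execution is chosen adversarially. Here the dimension is fixed, the precision is unbounded, and the algorithm performs the cancellation by itself.

### 5.2 Second-Order Measurement

Zhang et al. (2020) and Yang et al. (2020) derive the correlated negative curvature condition of Daneshmand et al. (2018) from positive rewards and the Fisher condition. Lemma 1 is a variance version of that observation. Mu and Klabjan (2024) treat biased estimators.

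The proof of Proposition 4 adapts two ideas of Jin et al. (2021): comparing two runs, and bounding displacement by progress. They obtain $\widetilde{\mathcal O}(\epsilon^{-4})$ with injected Gaussian noise, whereas we use only the sampling noise of REINFORCE. Faster rates are known with averaged iterates (Fang et al., 2019) or Hessian estimates (Khorasani et al., 2025).

| Work | Method | Scope | Bound |
|---|---|---|---|
| Zhang et al. (2020) | MRPG | all instances | $\widetilde{\mathcal O}(\epsilon^{-9})$ |
| Mu and Klabjan (2024) | biased policy gradient | with noise assumptions | $\widetilde{\mathcal O}(\epsilon^{-13/2})$ |
| Yang et al. (2020) | REINFORCE | strict-saddle instances | $\widetilde{\mathcal O}(\epsilon^{-9/2})$ |
| **Theorem 2** | REINFORCE | all instances, random iterate | $\widetilde{\mathcal O}(\epsilon^{-4})$ |
| Drori and Shamir (2020) | SGD | one instance for each $\epsilon$ | $\Omega(\epsilon^{-4})$ |
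| Paczolay et al. (2026) | black-box model | instances depend on $\epsilon$ | $\Omega(\epsilon^{-4})$ |
| **Theorem 1** | REINFORCE | 99% of rewards, all $\epsilon$ | $\widetilde\Omega(\epsilon^{-4})$ |

*Table 1. Each row assumes that work's regularity conditions. Upper bounds are for SOSPs. Lower bounds hold already for first-order stationarity.*

### 5.3 Future Work

Theorem 1 concerns iterates, not their averages. Parts (b) and (c) concern the iterate at a prescribed time, not the best one. The theorem also does not cover a non-constant schedule that is redesigned for each $\epsilon$ and has large $\sum\alpha_k^2$.

Our policy class is artificial, and we have not minimized its dimension. It would be useful to find conditions on a policy class, beyond (2), under which generic rewards do give the rate $\epsilon^{-2}$.

## 6 Conclusion

Under the smoothness and Fisher conditions of Yang et al., constant-step REINFORCE finds SOSPs at a cost of $\widetilde\Theta(\epsilon^{-4})$ trajectories. The lower bound can hold for almost all rewards in a large open set, at every accuracy at once. Non-degeneracy of the Fisher matrix and of every stationary point does not imply a faster rate, or even convergence of the policy.

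## Appendix A: Table of Notations

| Symbol | Meaning |
|---|---|
| $z,x,y$ | position along a channel, across it, and in the four storage directions |
| $Z_j,L_j,u_j$ | start, length and local coordinate of stage $j$ |
| $d=(d_j)$ | sign sequence that labels a branch |
| $\Gamma_d,T_d$ | center curve and channel of branch $d$ |
| $B_d$ | walls and obstacles |
| $\psi$ | the two features that vary along a channel |
| $q_d,r$ | cancelled and remaining parts of $(\eta_1,\eta_2)$ |

## Appendix B: Some Lemmas

**Lemma 1.** *Condition (2) implies (3).*

*Proof.* Let $Q=\sum_{t<h}\langle\nabla\log\pi_\theta(a_t|s_t),e\rangle$. Its terms are martingale differences, so $\mathbb EQ=0$ and $\mathbb EQ^2\ge e^\top Fe\ge\omega$. Hence

$$\mathbb E[\langle\xi,e\rangle Q]=\mathbb E[R(\tau)Q^2]\ge R_{\min}\mathbb EQ^2.$$

Cauchy–Schwarz gives $\mathbb E\langle\xi,e\rangle^2\ge R_{\min}^2\mathbb EQ^2\ge R_{\min}^2\omega$. ∎

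**Lemma 2.** *For a class of the form (4) and almost every $R$, all stationary points of $J$ have nonsingular Hessians.*

*Proof.* We use the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2). It says that if $0$ is a regular value of a smooth map $(\theta,R)\mapsto\mathcal G(\theta,R)$, then $0$ is a regular value of $\mathcal G(\cdot,R)$ for almost every $R$. Take $\mathcal G=\nabla J$. By (5), its derivative in $R$ is surjective, because the vectors $\nabla\Phi_i$ span $\mathbb R^p$. ∎

## Appendix C: Proof of Proposition 1

### C.1 The Channels

Write $\vartheta=(z,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^4$. For $j\ge0$, set

$$L_j=40\left(2\left\lfloor\frac{2^{j/2}}{(j+1)^2}\right\rfloor+1\right),\qquad Z_j=\sum_{i<j}L_i,\qquad u_j=z-Z_j.$$

Stage $j$ is the interval $Z_j\le z<Z_{j+1}$. Negative $z$ counts as stage $0$. The function

$$N(z)=\sum_jb\Big(\frac{u_j-7}{L_j-7}\Big)$$

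equals $j$ for $0\le u_j\le7$, and lies in $[j,j+1]$ throughout stage $j$.

Let $\Upsilon$ be a smooth unit-speed plane curve whose curvature is $40$-periodic, takes values in $[0,1/12]$, vanishes on $[0,7]$, and integrates to $\pi/2$ over a period. It is a closed curve, namely a square with rounded corners. Let $n(z)$ be its unit normal, with $n(0)$ horizontal.

Each $L_j$ is an odd multiple of $40$. So on $0\le u_j\le7$ the normal is a constant vector $n_j$, horizontal for even $j$ and vertical for odd $j$. Put

$$\psi(z,x)=\Upsilon(z)+x\,n(z).$$

For $|x|\le6$, the two partial derivatives of $\psi$ are orthogonal and have length at least $1/2$.

Let $e_0,\dots,e_3$ be the standard basis of $\mathbb R^4$. For a sequence $d=(d_j)_{j\ge0}$ of signs $\pm1$, define

$$\Gamma_d(z)=4\sum_jd_j\,b(u_j-3)\,3^{(N(z)-j)/4}\,e_{j\bmod4},$$

$$q_d(z)=\beta\sum_jd_j\,b(u_j-3)\,2^{-\lfloor j/2\rfloor-1}\,n_j.$$

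The constant $\beta$ is fixed in C.3.

Every derivative of $\Gamma_d$ is bounded uniformly in $d$. Indeed, on $0\le u_j\le7$ only the factor $b(u_j-3)$ varies, and its coefficient has norm $4$. On the rest of stage $j$, $\Gamma_d$ is $3^{N/4}$ times a constant vector of bounded norm. Its derivatives there are $O(3^{j/4}/L_j)$, which is bounded because $3^{1/4}<2^{1/2}$.

Let $L_\Gamma$ bound $\|\Gamma_d'\|$, and put $\varrho=1/(12(1+L_\Gamma))$. The channel of branch $d$ is

$$T_d=\big\{z\ge-1,\ |x|\le5,\ \|y-\Gamma_d(z)\|\le1,\ \text{and }d_jx\ge2\text{ whenever }2\le u_j\le5\big\}.$$

Let $U_d$ be its open $6\varrho$-neighborhood. On $U_d$,

$$z>-2,\quad|x|<6,\quad\|y-\Gamma_d(z)\|<2,\quad d_jx>1\text{ whenever }\tfrac52\le u_j\le\tfrac92.\tag{7}$$

The half-width $\nu(z)=4\sum_j(b(u_j)-b(u_j-6))$ equals $4$ on $1\le u_j\le6$. It vanishes outside the intervals $0\le u_j\le7$. Define

$$B_d=b(-z)+b(|x|-\nu(z))+\sum_jI_j,\qquad I_j=\begin{cases}b(u_j-1)\,b(3-|x|),&u_j\le3,\\ b(6-u_j)\,b(3-d_jx),&u_j>3.\end{cases}$$

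The three parts of $B_d$ are a back wall, side walls and obstacles. By (7), the two formulas for $I_j$ agree on $U_d$ near $u_j=3$. So $B_d$ is smooth on $U_d$, with uniformly bounded derivatives.

**Lemma 3.** *On $U_d\cap U_{d'}$, the functions $\Gamma_d,q_d,B_d$ agree with $\Gamma_{d'},q_{d'},B_{d'}$.*

*Proof.* Let $j$ be the first index at which $d$ and $d'$ differ. For $u_j\le3$ the formulas coincide. For $3<u_j\le4$, (7) prescribes opposite signs for $x$, so there is no common point. For $u_j>4$, coordinate $j\bmod4$ of $\Gamma_d-\Gamma_{d'}$ has absolute value at least

$$8\cdot3^{(N-j)/4}\Big(1-\sum_{i\ge1}3^{-i}\Big)\ge4.$$

By (7), there is again no common point. ∎

Hence $v=y-\Gamma_d(z)$, $q=q_d$ and $B=B_d$ are well defined on $U=\bigcup_dU_d$. They are bounded and smooth, with bounded derivatives.

### C.2 The Features

Let $T=\bigcup_dT_d$. Mollifying indicators of neighborhoods of $T$ gives $\Theta_1,\Theta_2\in C_b^\infty$ such that:

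- $\Theta_1=1$ within distance $4\varrho$ of $T$, and $\Theta_1=0$ beyond distance $5\varrho$;
- $\Theta_2=0$ within distance $2\varrho$ of $T$, and $\Theta_2=1$ beyond distance $3\varrho$.

Let $D(z)=4C_0\beta\int_0^z2^{-N(s)/2}\,ds$, where $C_0$ is the constant in (10) below. Since $\sum_jL_j2^{-j/2}<\infty$, we have $|D|\le C\beta$ on $U$. Define

$$f=\Theta_1\big(D-B-\|v\|^2-\langle q,\psi\rangle\big),$$

$$\phi=\big(\Theta_1\psi,\ \Theta_1v,\ (\Theta_2\cos\vartheta_i,\ \Theta_2\sin\vartheta_i)_{i=1}^6\big),$$

where $\vartheta_i$ here denotes the $i$-th coordinate. Both maps are in $C_b^\infty$, and $\phi_7=0$ near the origin.

At distance less than $4\varrho$ from $T$, the first six coordinates of $\phi$ are $(\psi,v)$. Their Jacobian is bounded and block triangular, with uniformly invertible diagonal blocks. At distance more than $3\varrho$, the last twelve coordinates form an isometric immersion. Thus $\sum_i\nabla\phi_i\nabla\phi_i^\top\succeq cI$ everywhere.

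### C.3 The Branch Selected by the Rewards

Given $\eta$, put $r(z)=(\eta_1,\eta_2)-q_d(z)$. Choose $d$ recursively by

$$m_j=\langle r(Z_j),n_j\rangle,\qquad d_j=\operatorname{sign}m_j.$$

This is well defined because $r(Z_j)$ depends only on $d_0,\dots,d_{j-1}$.

The recursion bisects $[-\beta,\beta]$, alternately in the two coordinates. After $l$ updates, a coordinate of $r$ has absolute value at most $\beta2^{-l}$. It also differs from its initial value by an element of $\beta2^{-l}\mathbb Z$.

The points of $[-\beta,\beta]$ within $2^{-l}(l+1)^{-2}$ of $\beta2^{-l}\mathbb Z$ have measure $O((l+1)^{-2})$. By the Borel–Cantelli lemma, for almost every $\eta$ there is $c'_\eta>0$ with

$$|m_j|\ge c'_\eta\,2^{-j/2}(j+1)^{-2}\quad\text{for all }j.\tag{8}$$

Fix such an $\eta$ and its sequence $d$. Within distance $2\varrho$ of $T_d$,

$$W=D(z)-B_d-\|v\|^2+\langle(\eta_3,\dots,\eta_6),v\rangle+\langle r(z),\psi(z,x)\rangle.\tag{9}$$

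In stage $j$ we have $\|r\|+\|r'\|\le C\beta2^{-j/2}$. Hence, for $|x|\le6$,

$$|\partial_z\langle r,\psi\rangle|+|\nu'|\,|\partial_x\langle r,\psi\rangle|\le C_0\beta2^{-j/2},\tag{10}$$

where $C_0$ depends only on $b$ and $\Upsilon$.

The next function penalizes the wrong side of each fork. It is used only in the analysis:

$$V=\sum_j\big(b(u_j+1)-b(u_j-2)\big)\,b(-d_jx-1).$$

Set

$$\Psi=V-W,\qquad E=V+B_d+\|v\|^2,\qquad\Omega=\{\vartheta\in T_d:E(\vartheta)\le1/2\}.$$

The gradient and Hessian of $\Psi$ are bounded independently of $\eta$. By (9), $|\Psi-E|\le C\beta$ within distance $2\varrho$ of $T_d$, with $C$ independent of $\beta$ and $\eta$. Fix $\beta\le1/2$ so small that on this set

$$|\Psi-E|\le1/8.\tag{11}$$

### C.4 Verification

**(P1).** We have $E\ge0$ and $E(0)=0$. So $0\in\Omega$, and (11) gives both bounds on $\Psi$. It remains to show $\langle\nabla V,\nabla W\rangle\le0$ on $\Omega$. The $j$-th term of $V$ is supported in $-1\le u_j\le3$.

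- For $-1\le u_j\le0$ we have $\nu=0$, so $|x|\le1/2$ on $\Omega$. Hence $\nabla V=0$.
- For $2\le u_j\le3$ we have $d_jx\ge2$. Hence $\nabla V=0$.
- For $0\le u_j\le2$, the only partial derivative of $V$ that can be nonzero is $\partial_xV=-d_jb'(-d_jx-1)$. It vanishes unless $-2<d_jx<-1$. In that range $\partial_xI_j=0$, so $d_j\partial_xW=b'(|x|-\nu)+|m_j|\ge0$.

**(P2).** Write $\vartheta'=(z',x',y')$. By (11), $E(\vartheta')\le1/2$. This gives $z'\ge-1$, $|x'|\le5$ and $\|v(\vartheta')\|\le1$. It remains to check the sign condition in the definition of $T_d$.

Suppose $2\le z'-Z_j\le5$. At $\vartheta$ we then have $2-\varrho\le u_j\le5+\varrho$. We claim that $d_jx\ge2$.

- If $2\le u_j\le5$, this holds because $\vartheta\in T_d$.
- If $u_j<2$, then $V\le1/2$ gives $d_jx\ge-3/2$. So $d_jx<2$ would force $I_j=b(u_j-1)>1/2$.
- If $u_j>5$, then $d_jx<2$ would force $I_j=b(6-u_j)>1/2$.

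Therefore $d_jx'>1$, and $I_j(\vartheta')=b(3-d_jx')$. Since this is at most $1/2$, we get $d_jx'\ge2$. So $\vartheta'\in\Omega$.

**(P3).** Take a point of $\Omega$ in stage $j$.

*Case I: $1\le u_j\le2$ and $|x|\le3$.* This is the front of the obstacle. The side walls vanish here, and $V\le1/2$ gives $d_jx\ge-3/2$. The derivative $\partial_xI_j$ is nonzero only if $|x|>2$, in which case $x$ has sign $d_j$. So $-d_j\partial_xI_j\ge0$, and $d_j\partial_xW\ge|m_j|$.

*Case II: all other points.* Differentiate (9) along the bounded vector

$$\big(1,\ \operatorname{sign}(x)\,\nu'(z),\ \Gamma_d'(z)\big).$$

In this direction, $v$ and the side walls have derivative zero, and the back wall has nonpositive derivative. On the support of $I_j$ we have $\nu'=0$, and $\partial_zI_j\le0$ outside Case I. By (10), the derivative of $W$ is therefore at least

$$D'(z)-C_0\beta2^{-j/2}\ge C_0\beta2^{-j/2}.$$

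With (8), both cases give $\|\nabla W\|\ge c''_\eta2^{-j/2}(j+1)^{-2}$. In stage $j$ we have $z+3\ge c\,2^{j/2}(j+1)^{-2}$, and hence also $j+1\le C\log(z+3)$. This proves (P3).

**(P4).** For every $j$, the sequence visits both $0\le u_j\le1$ and $6\le u_j\le7$. The times of these visits tend to infinity with $j$. Since $\Upsilon$ is straight on $0\le u_j\le7$, the two values of $\psi$ differ by at least $5$ in the tangential direction. So $\phi$ does not converge. ∎

## Appendix D: Proof of Proposition 2

Choose $\bar\alpha$ so that every step has length at most $\varrho$. If $\vartheta_k\in\Omega$, then Taylor's theorem and (P1) give, for small $\bar\alpha$,

$$\Psi(\vartheta_{k+1})\le\Psi(\vartheta_k)-\frac{\kappa\alpha_k}2\|\nabla W(\vartheta_k)\|^2+\alpha_k\langle\nabla\Psi(\vartheta_k),\xi_k\rangle+C_2\alpha_k^2\|\xi_k\|^2.\tag{12}$$

By Doob's and Markov's inequalities, the following bounds all hold with probability at least $1-C\,\mathbb E\sum_k\alpha_k^2\|\xi_k\|^2$:

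$$\sup_k\Big|\sum_{i<k}\alpha_i\langle\nabla\Psi(\vartheta_i),\xi_i\rangle\Big|\le\frac18,\qquad C_2\sum_i\alpha_i^2\|\xi_i\|^2\le\frac18,\qquad\sup_k\Big\|\sum_{i<k}\alpha_i\xi_i\Big\|\le1.$$

Work on this event. If $\vartheta_0,\dots,\vartheta_{k-1}\in\Omega$, summing (12) gives

$$\Psi(\vartheta_k)+\frac\kappa2\sum_{i<k}\alpha_i\|\nabla W(\vartheta_i)\|^2\le\frac38.$$

By (P2), $\vartheta_k\in\Omega$. By induction, all iterates lie in $\Omega$. Since $\Psi\ge-1/8$ there,

$$\kappa\sum_i\alpha_i\|\nabla W(\vartheta_i)\|^2\le1.\tag{13}$$

By Cauchy–Schwarz, the first coordinate of $\vartheta_k$ satisfies

$$z_k\le1+\kappa\sum_{i<k}\alpha_i\|\nabla W(\vartheta_i)\|\le1+\sqrt{\kappa A_k}.$$

The gradient bound now follows from (P3). If $A_k\to\infty$, then (13) and (P3) force $z_k$ to be unbounded, and (P4) applies. ∎

## Appendix E: Proof of Proposition 3

The claims about $S_k$ follow from (6) by induction. Let $Y(w)=\sin(w-w_*)$, and for $S\in(0,1]$ let

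$$G_S(w)=1-e^{-y},\qquad y=Y(w)^2/S.$$

We have $|y'|\le2\sqrt{y/S}$, $y''=(2-4Y^2)/S$ and $y'''=-4y'$. Using $ye^{-y}\le1-e^{-y}$, we obtain

$$G_S''=e^{-y}(y''-y'^2)\ge\frac{e^{-y}(2-8y)}S\ge\frac{2-10G_S}S,\qquad|G_S'''|\le CS^{-3/2}.$$

Put $\varepsilon=\alpha_k^2/S_{k+1}\le1/C_1$. Split step $k$ into a drift to $\bar w=w_k+\alpha_k\lambda Y(w_k)$, followed by the noise.

**The drift.** Since $Y$ is $1$-Lipschitz, $Y(\bar w)^2\ge(1-2\lambda\alpha_k)Y(w_k)^2$. Also $(1-2\lambda\alpha_k)S_k/S_{k+1}=1-C_1\varepsilon$. By concavity of $1-e^{-y}$,

$$G_{S_{k+1}}(\bar w)\ge(1-C_1\varepsilon)\,G_{S_k}(w_k).$$

**The noise.** Taylor's theorem, (3) and $\|\xi_k\|\le\sigma$ give

$$\mathbb E[G_{S_{k+1}}(w_{k+1})|\mathcal F_k]\ge(1-5\sigma^2\varepsilon)\,G_{S_{k+1}}(\bar w)+\iota^2\varepsilon-C\sigma^3\varepsilon^{3/2}.$$

Choose $C_1\ge5\sigma^2$ so large that the last term is at most $\iota^2\varepsilon/2$. Then $\mu_k=\mathbb EG_{S_k}(w_k)$ satisfies

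$$\mu_{k+1}\ge(1-C_1\varepsilon)^2\mu_k+\iota^2\varepsilon/2.$$

Let $\mu_*=\min\{1/5,\iota^2/(4C_1)\}$. We have $\mu_0\ge1-e^{-1/4}>\mu_*$, so the recursion gives $\mu_k\ge\mu_*$ for all $k$.

Finally, $G_S\le\mu_*/2+\mathbf 1\{Y^2>\mu_*S/2\}$. Taking expectations proves the claim with $c_1=\mu_*/2$. ∎

## Appendix F: Proof of Proposition 4

Let $H=\nabla^2J(\theta_0)$ have top eigenvalue $\lambda\in[\sqrt{\chi\epsilon},\ell]$, with unit eigenvector $e$. For large $C$ we have $\alpha\ell\le1$. Put

$$n=\Big\lceil\frac{4\Lambda}{\alpha\lambda}\Big\rceil\le\min\Big\{n_0,\frac{5\Lambda}{\alpha\lambda}\Big\},\qquad\rho=\frac{c_2\lambda}{5\chi\Lambda},$$

where $c_2\le1/2$ is chosen below. Then $n\alpha\chi\rho\le c_2$. Let $\mathbb B$ be the closed ball of radius $\rho$ around $\theta_0$.

**Step 1: the iterates leave $\mathbb B$ with constant probability.** Let $(\theta_k')$ be an independent run from $\theta_0$, with noise $\xi_k'$. If $\theta_k,\theta_k'\in\mathbb B$, let $H_k$ be the average of $\nabla^2J$ over the segment between them. Otherwise let $H_k=H$. In either case $\|H_k-H\|\le\chi\rho$. Define

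$$X_0=0,\qquad X_{k+1}=(I+\alpha H_k)X_k+\alpha(\xi_k-\xi_k').$$

If both runs stay in $\mathbb B$ through time $n$, then $X_n=\theta_n-\theta_n'$, and so $\|X_n\|\le2\rho$.

Let $\hat X_k=(1+\alpha\lambda)^{-k}X_k$ and $A=(I+\alpha H)/(1+\alpha\lambda)$. Then $\|A\|=1$ and $Ae=e$. Put $a_i=\alpha(1+\alpha\lambda)^{-i-1}$ and $s^2=\sum_{i<n}a_i^2\ge\alpha^2/4$. Unrolling the recursion gives

$$\hat X_k=Y_k+\sum_{i<k}A^{k-1-i}\,\frac{\alpha(H_i-H)}{1+\alpha\lambda}\,\hat X_i,\qquad Y_k=\sum_{i<k}a_iA^{k-1-i}(\xi_i-\xi_i').$$

Orthogonality of martingale differences gives $\|Y_k\|_{L^2}\le2\sigma s$. Since $n\alpha\chi\rho\le c_2\le1/2$, it follows that

$$\max_{k\le n}\|\hat X_k\|_{L^2}\le4\sigma s,\qquad\|\hat X_n-Y_n\|_{L^2}\le4c_2\sigma s.$$

The scalar $y=\langle Y_n,e\rangle=\sum_ia_i\langle\xi_i-\xi_i',e\rangle$ has $\mathbb Ey^2\ge2\iota^2s^2$ by (3). Integrating Azuma's inequality gives $\mathbb Ey^4\le256\sigma^4s^4$. By the Paley–Zygmund inequality,

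$$\mathbb P(|y|\ge\iota s)\ge c_3:=\big(\iota/(4\sigma)\big)^4.$$

For small $c_2$, Chebyshev's inequality gives $\mathbb P(\|\hat X_n-Y_n\|\ge\iota s/2)\le c_3/2$. Also $(1+\alpha\lambda)^n\ge\exp(n\alpha\lambda/2)\ge\alpha^{-2}$. So with probability at least $c_3/2$,

$$\|X_n\|\ge\frac{\iota}{4\alpha}>2\rho,$$

where the last inequality holds for large $C$. By symmetry, each run leaves $\mathbb B$ by time $n$ with probability at least $c_3/4$.

**Step 2: leaving $\mathbb B$ requires large gradients.** By Cauchy–Schwarz and Doob's inequality,

$$\frac{c_3}4\rho^2\le\mathbb E\max_{k\le n}\|\theta_k-\theta_0\|^2\le2n\alpha^2\sum_{k<n}\mathbb E\|\nabla J(\theta_k)\|^2+8n\alpha^2\sigma^2.$$

Therefore

$$\sum_{k<n_0}\mathbb E\|\nabla J(\theta_k)\|^2\ge\frac{c\lambda^3}{\alpha\Lambda^3}-4\sigma^2\ge\frac{c'\epsilon^{3/2}}{\alpha\Lambda^3},$$

where the last step uses $\epsilon^{3/2}\ge\epsilon^2\ge C\alpha\Lambda^3$. Dividing by $n_0\le5\Lambda/(\alpha\sqrt{\chi\epsilon})$ completes the proof. ∎
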